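\documentclass[11pt,letterpaper,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator*{\osc}{osc}

\title{Rigidity of angular supports and optimal support estimation from ranks for heavy-tailed multivariate data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
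\maketitle

\begin{abstract}
The support of the angular measure tells a risk manager which combinations of large losses can occur. When the marginal distributions are unknown it is estimated from ranks, and the rank transform distorts the $k$ largest observations by a relative amount of order $k^{-1/2}$ or more. We show that in dimension $N\geq3$ this error is a barrier for only $N$ parameters of a smooth support: its position and its size in logarithmic coordinates. The reason is that the boundary of the support is rigid and can be used to correct the marginals.

We determine the minimax exponents for the support on the standard scale, for the support on the scale of the data, and for its shape. The results hold in every dimension $N\ge3$, for all boundary smoothness $\beta\geq2$, without convexity and under a second order condition. If the angular density jumps at a very smooth boundary, the three rates approach $k^{-1/2}$, $k^{-2/3}$ and $k^{-5/6}$, against $k^{-1}$ for known marginals. The upper bounds are attained by rank procedures and the lower bounds apply to all estimators.
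\end{abstract}

\section{Introduction}\label{sec:intro}

This paper answers two questions about heavy-tailed data with unknown marginals. Which features of the support of the angular measure are damaged by the rank transform? How accurately can the other features be recovered?

The support matters in finance and insurance because it yields inequalities. If it stays away from the faces of the simplex, then a very large loss in one line of business confines the losses in the other lines to a known region. Observations outside this region are anomalous, and the search for hidden risks starts there. To define the support one must put the components on a common scale, and in practice this is done with ranks.

Estimation of the support was proposed in \cite{DMR,DR}, and tests for bivariate supports are given in \cite{WR}. A related line of work looks for the faces of the simplex that carry mass \cite{GSC,SWT}. Our starting point is the paper of Lehtomaa and Resnick \cite{LR}. They prove Hausdorff consistency of a grid based support estimator for data with tail equivalent marginals, and in their closing section they leave open what the rank transform does to support estimation. For the angular measure itself the effect of ranks is well studied. With $k$ extreme observations, the rank based estimator has errors of order $k^{-1/2}$ in dimension two \cite{EHP,ES}, and bounds of this order hold up to logarithms in higher dimensions \cite{CJLSS}. Known marginals would give the same order. Supports are different, since with known marginals a boundary can often be located much more accurately than $k^{-1/2}$.

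We consider compact supports inside the open simplex, in dimension $N\ge3$. The boundary has smoothness $\beta\geq2$, and the angular density behaves near it like the distance to the boundary raised to a power $a\in[0,1)$. The \emph{shape} of the support is the support modulo translations and dilations in logarithmic coordinates. Theorems \ref{thm:upper} and \ref{thm:lower} show that the minimax error is $k^{-\gamma+o(1)}$, where $k$ is the number of extremes that the second order condition allows one to use and $\gamma$ is as follows.

\begin{center}\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l l l c}
Target & Marginals & Exponent & $a=0,\ \beta\to\infty$\\ \hline
Support & known & $\gamma_0=\frac{\beta}{(1+a)\beta+N-2}$ & $1$\\
Support, standard scale & unknown & $\gamma_1=\min\{\gamma_0,\frac12\}$ & $1/2$\\
Support, data scale & unknown & $\gamma_2=\min\{\gamma_0,\frac{2}{3+a}\}$ & $2/3$\\
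Shape & unknown & $\gamma_3=\min\{\gamma_0,\frac{5-a}{3+a}\,\frac{\beta}{2\beta+N-2}\}$ & $5/6$
\end{tabular}
\end{center}

The first exponent is the classical one for boundary estimation, and the second is what the size of the rank error suggests. They are included for comparison. The contribution lies in the last two rows. Whenever known marginals allow a rate faster than $k^{-1/2}$, so do ranks, both for the shape and for the region occupied by the extreme data. For these two targets, arbitrary unknown marginals cost nothing in the exponent if $(1-a)\beta\le2(N-2)$, and they cost a power of $k$ otherwise.

The method rests on a rigidity property. Coordinatewise distortions bend the boundary of the limit cone, and the bending determines the distortions up to scale factors and one common power. We measure the bending by counting observations near the boundary, undo it, and repeat.

\subsection{Why the accuracy of ranks may mislead}

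\begin{example}\label{ex:ellipse}
Let $W$ be unit Pareto and let $Y$ be independent of $W$ and uniform inside an ellipse in the plane $y_1+y_2+y_3=0$. We observe $n$ copies of $(We^{Y_1},We^{Y_2},We^{Y_3})$ after each component has been passed through an unknown continuous increasing function. On the logarithmic scale, rank standardization misplaces a typical observation by about $n^{-1/2}$, so the edge of the projected cloud is blurred at this scale. One might conclude that the ratio of the two axes can be found only to within $n^{-1/2}$. In fact it can be found from the ranks to within $n^{-5/6+\epsilon}$, for every $\epsilon>0$. This follows from Theorem \ref{thm:upper} with $a=0$ and with $\beta$ and the second order parameter $\rho$ large.
\end{example}

Here is an informal account of the exponents when $a=0$. If the boundary is known to within $r$, only about $kr$ observations are near it. Counting them measures its average displacement over a portion $w$ of its area with error $\sqrt{r/(kw)}$. The rank error varies by $\sqrt{w/k}$ over an interval of length $w$. Balancing the two quantities and iterating leads to $r=k^{-2/3}$. The shape is an average along the rays of the cone, and $w=1$ gives $\sqrt{r/k}=k^{-5/6}$.

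\subsection{Structure of the paper}

The remainder of Section \ref{sec:intro} sets up the model. Section \ref{sec:upper} proves the rigidity property and constructs the estimators. Section \ref{sec:lower} shows that their exponents cannot be improved. Section \ref{sec:examples} gives examples and discusses the scope of the results.

\subsection{Basic definitions}

Fix $N\geq3$, $\beta\geq2$, $a\in[0,1)$, $\rho>0$ and $M\geq1$. Let $\bone=(1,\dots,1)$ and $H=\{y\in\R^N:\sum_iy_i=0\}$. We write points of $\R^N$ as $x=y+s\bone$ with $y\in H$, and densities refer to $dy\,ds$. The Euclidean norm is $|\cdot|$ and the Hausdorff metric is $D$. We put $t_+^a=t^a$ for $t>0$ and $t_+^a=0$ otherwise. The class $C^\beta$ consists of functions with bounded derivatives up to order $\lceil\beta\rceil-1$, those of top order being H\"older with exponent $\beta-\lceil\beta\rceil+1$. Positive constants $c,C$ may change from line to line.

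A tuple $f=(f_1,\dots,f_N)$ of real functions acts on $\R^N$ coordinatewise, and $\|f\|_L:=\max_i\sup_{|t|\leq L}|f_i(t)|$. We call a tuple $A$ \emph{affine} if $A_i(t)=\lambda t+v_i$, with the same slope $\lambda$ for all $i$.

For a compact set $K\subset H$, let $d_K$ be the signed distance to $\partial K$ in $H$, negative inside $K$, and put $d_K(y+s\bone)=d_K(y)$. Let $\KK(M)$ be the class of nonempty compact $K\subset\{|y|\leq M\}$ such that $d_K$ agrees on the tube $\{|d_K|\le1/M\}$ with a function of $C^\beta$ norm at most $M$. These sets need not be convex or connected. We use the following elementary facts, which hold uniformly over the class. The boundary is locally a $C^\beta$ graph, its outer unit normal $\nu=\nabla d_K\in H$ is Lipschitz, and $K$ contains a ball of radius $c$. Points near $\partial K$ have bi-Lipschitz coordinates $y=z+t\nu(z)$, where $z\in\partial K$ and $t=d_K(y)$, with Jacobian $1+O(|t|)$. Surface measure is denoted by $dz$.

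\subsection{Multivariate regular variation with unknown marginals}

\begin{definition}\label{def:model}
The model $\PP$ consists of the vectors $Z=g(X)$ with the following properties. The functions $g_i$ are continuous and strictly increasing. The vector $X$ has continuous marginals with
\begin{equation}\label{eq:A1}
|e^t\,\prob(X_i>t)-1|\leq Me^{-\rho t},\qquad t\geq0.
\end{equation}
On $\{|y|\leq2M,\ s\geq0\}$ it has a density $p$ with
\begin{equation}\label{eq:A2}
\bigl|e^sp(y,s)-h(y)(-d_K(y))_+^a\bigr|\leq Me^{-\rho s}\bigl(e^{-\rho s}+|d_K(y)|\bigr)^{a-1}.
\end{equation}
Here $K\in\KK(M)$. The function $h\colon K\to[1/M,M]$ agrees within distance $1/M$ of $\partial K$ with a function of $C^{\beta-1}$ norm at most $M$, and
\begin{equation}\label{eq:A3}
\int_Ke^{y_i}h(y)(-d_K(y))_+^a\,dy=1,\qquad i=1,\dots,N.
\end{equation}
\end{definition}

By \eqref{eq:A1} and \eqref{eq:A3}, the cylinder $K+\R\bone$ asymptotically carries the whole tail of each marginal. Hence $(e^{X_1},\dots,e^{X_N})$ is standard multivariate regularly varying in the sense of \cite{Res}. The support of its angular measure on the $L_1$ simplex is the image of $K$ under $y\mapsto(e^{y_i}/\sum_je^{y_j})_{i\le N}$. This map is a diffeomorphism onto the open simplex, so we refer to $K$ itself as the support.

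Conditions \eqref{eq:A1} and \eqref{eq:A2} are second order conditions. At level $s$ they allow the boundary to be blurred by $e^{-\rho s}$, and they allow a fraction of order $e^{-\rho s}$ of the observations to fall far outside the support.

\section{Support estimation}\label{sec:upper}

Estimation of a boundary from directly observed points is treated in \cite{KT}, and densities that vanish at the boundary in \cite{HPT}. That averages of a boundary can be estimated faster than the boundary itself, by counting points near a preliminary estimate, is known from \cite{BR,RS}. The idea of learning marginal transformations from dependence is familiar from regression \cite{BF}, and rigidity of three or more foliations is the theme of web geometry \cite{BB}. We borrow these ideas, but the proofs below do not depend on results from these works.

\subsection{Losses and exponents}

The data are $n$ independent copies of $Z\in\PP$. For Problem $j\in\{0,1,2,3\}$ below, take $\gamma=\gamma_j$ from the table in Section \ref{sec:intro} and put
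\begin{equation}\label{eq:k}
k=n^{\rho/(\rho+\gamma)},\qquad u=\log(n/k),\qquad b=k^{-\gamma}=e^{-\rho u}.
\end{equation}
About $k$ observations have $X_i>u$, and $b\geq1/k$.

\begin{definition}\label{def:problems}
In \emph{Problem 0} the functions $g_i=\exp$ are known and the loss of an estimate $\Kh$ is $D(\Kh,K)$. In the other problems $g$ is unknown. \emph{Problem 1} has the same loss. In \emph{Problem 2} a set $\widehat C\subset\R^N$ estimates the region $g(K+\R\bone)$ occupied by the extreme data, and the loss is the depth of the worst misclassification at level $u$,
$$\operatorname{ess\,sup}\bigl\{|d_K(x)|:\ |y|\le2M,\ |s-u|\le1,\ 1_{\widehat C}(g(x))\neq1_K(y)\bigr\}.$$
In \emph{Problem 3} the loss is the error in shape,
$$\inf_{\lambda>0,\ v\in H}D(\lambda\Kh+v,K).$$
All losses are truncated at $1$. The minimax expected loss over $\PP$ in Problem $j$ is $R_n^{(j)}$.
\end{definition}

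Put $\theta=\beta/(2\beta+N-2)$. The map $e\mapsto\theta(1+(1-a)e)$ is an increasing contraction with fixed point $\gamma_0$. Therefore
\begin{equation}\label{eq:gamma3}
\gamma_3=\theta\bigl(1+(1-a)\gamma_2\bigr),\qquad\gamma_1\le\gamma_2\le\gamma_3\le\gamma_0.
\end{equation}

\subsection{Rigidity of the support}

A small distortion $x\mapsto x+f(x)$ moves the boundary of the cylinder at $z+s\bone$ by about $\nu(z)\cdot f(z+s\bone)$ in the normal direction. If $f$ is affine, this displacement does not depend on $s$. The next result is a stable converse which uses only $2N$ averages of the displacement.

\begin{proposition}[Rigidity]\label{prop:rigid}
For every $L\geq1$ there are constants $L'$ and $C$ with the following property. For each $K\in\KK(2M)$ there are functions $B_{i,\varsigma}$ on $\partial K$, for $i\le N$ and $\varsigma=\pm1$, whose suprema and Lipschitz constants are at most $C$, such that the operators
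$$(S_{i,\varsigma}f)(t)=\int_{\partial K}B_{i,\varsigma}(z)\sum_{j=1}^N\nu_j(z)f_j(t+z_j-z_i)\,dz$$
control $f$ modulo affine tuples. That is, for every locally bounded measurable $f$ there is an affine $A$, with coefficients bounded by $C\|f\|_{L'}$, such that
\begin{equation}\label{eq:rigid}
\|f-A\|_L\leq C\max_{i,\varsigma}\ \osc_{[-L',L']}S_{i,\varsigma}f.
\end{equation}
\end{proposition}

\begin{proof}
Translating $K$ amounts to bounded shifts in the arguments of the $f_i$. So we may assume that $K$ contains the ball of radius $c$ about the origin.

\emph{Step 1: a Markov kernel.} Fix $i$ and $\varsigma$. Maximize $\prod_{j\neq i}\varsigma(y_i-y_j)$ over the points of $K$ at which all factors are nonnegative. The maximum is at least $c$ and each factor is at most $C$, so at a maximizer $z^*$ each factor is at least $c$. The gradient of the logarithm of the product is
$$\sum_{j\ne i}\frac{\mathbf e_i-\mathbf e_j}{z_i^*-z_j^*}\in H\setminus\{0\},$$
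where $\mathbf e_1,\dots,\mathbf e_N$ is the standard basis. Hence $z^*\in\partial K$, and $\nu(z^*)$ is a positive multiple of this vector. Since $\nu$ is Lipschitz, on a boundary patch of radius $c$ around $z^*$ we have, for a constant $m$,
\begin{equation}\label{eq:patch}
\varsigma\nu_j(z)\leq-c,\qquad c\le\varsigma(z_i-z_j)\leq m,\qquad j\neq i.
\end{equation}
Let $\varsigma B_{i,\varsigma}$ be a nonnegative Lipschitz bump on the patch, bounded below on its central half, with $\int B_{i,\varsigma}\nu_i\,dz=1$. The coordinates of $\nu$ sum to zero, so $\sum_{j\neq i}\int|B_{i,\varsigma}\nu_j|\,dz=1$. It follows that
$$(S_{i,\varsigma}f)(t)=f_i(t)-(P_\varsigma f)(i,t),$$
where $P_\varsigma$ is the Markov kernel on $\{1,\dots,N\}\times\R$ that jumps from $(i,t)$ to $(j,t+z_j-z_i)$ with weight $|B_{i,\varsigma}(z)\nu_j(z)|\,dz$. Its jumps have sign $-\varsigma$ and length in $[c,m]$.

Given $j\ne i$, choose a third index $l$. This is possible because $N\geq3$. The squared tangential gradient of $z_j-z_i$ on the patch is $2-(\nu_j-\nu_i)^2\geq2\nu_l^2\geq c$. So for each new label $j\neq i$, the weight of the jump dominates $c$ times Lebesgue measure on some interval of length $c$.

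\emph{Step 2: a Doeblin coupling.} We may assume $L\geq4m$. Define a chain $P$ on $\{1,\dots,N\}\times[-L,L]$ that chooses $\varsigma$ by a fair coin if $|t|\leq L-m$, chooses the sign that jumps towards zero otherwise, and then applies $P_\varsigma$.

Start two copies anywhere. With probability bounded below, both jump towards zero for $\lceil L/c\rceil+2$ steps and finish with label $1$. They are then in $[-m,m]$, at a distance $\delta\leq2m$ from each other. For the next $t_1=\lceil4m/c\rceil$ steps, give both copies the sign that moves the first towards zero, the same new label, and jumps that reduce their distance by $\delta/t_1\le c/2$. Both stay in $[-3m,3m]$, where either sign is allowed, and by Step 1 each such move can be realized with probability at least $c^2/4$.

So the copies meet at a fixed time $T$ with probability bounded below. For bounded $\phi$ on the state space this gives $\osc P^T\phi\leq(1-c)\osc\phi$, with a new constant $c$. Since $\sup|\phi-P^T\phi|\le T\sup|\phi-P\phi|$, we obtain
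\begin{equation}\label{eq:doeblin}
\osc\phi\leq C\sup|\phi-P\phi|\leq C\max_{i,\varsigma}\sup_{|t|\le L}|S_{i,\varsigma}\phi(t)|
\end{equation}
for every locally bounded tuple $\phi$, where the oscillation is over all labels and all $|t|\le L$.

\emph{Step 3: Cauchy's equation.} Let $\eta$ be the largest oscillation of the $S_{i,\varsigma}f$ on $[-2L,2L]$. The operators commute with shifts and map affine tuples to constants. Subtract the affine tuple $A_i(t)=f_i(0)+t(f_1(1)-f_1(0))$, so that $f_i(0)=0$ and $f_1(1)=0$. Applying \eqref{eq:doeblin} to $\phi=f(\cdot+t)-f$ gives
$$|f_i(t'+t)-f_i(t')-f_1(t)|\leq C\eta,\qquad|t|,|t'|\leq L.$$
This is an approximate Cauchy equation of the kind considered in \cite{Hy}. The case $t=1$ shows that $|f_1(t'+1)-f_1(t')|\le C\eta$. Hence
\begin{align*}
f_1(t)&=\int_0^1\bigl(f_1(t'+t)-f_1(t')\bigr)dt'+O(\eta)\\
&=\int_0^t\bigl(f_1(t'+1)-f_1(t')\bigr)dt'+O(\eta)=O(\eta).
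\end{align*}
The case $t'=0$ now gives $f_i(t)=O(\eta)$ for every $i$.
\end{proof}

\begin{remark}
The proposition fails for $N=2$. An interval $K$ gives a strip in the plane, and there are periodic distortions of the two coordinates that preserve both of its edges.
\end{remark}

\subsection{Rank scores and a grid based pilot}

Fix an integer $J$ and divide the sample into $2J+2$ batches of size $n'=\lfloor n/(2J+2)\rfloor$. We write $U\prec V$ if $|U|\leq(\log n)^CV$ for large $n$. All bounds in the rest of this section hold on an event of probability $1-O(n^{-2})$, uniformly over $\PP$. The constants depend only on $N,\beta,a,\rho,M,J$, so the estimator may use them. Whenever a set or a tuple is to be selected, we select it from a fixed finite $1/k$-net for the supremum norm, a set $K$ being represented by $d_K$. Thus all choices are measurable.

For the rest of this section, subtract $u$ from every coordinate of $X$, and let $\mu$ be $n/k$ times the law of the result. On bounded parts of $\{|y|\le2M\}$ its density is
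\begin{equation}\label{eq:mu}
e^{-s}h(y)(-d_K(y))_+^a+O\bigl(b(b+|d_K(y)|)^{a-1}\bigr).
\end{equation}
Let $\hat\mu$ denote $n/k$ times the empirical law of a batch that has not been used before. By Bernstein's inequality,
\begin{equation}\label{eq:bern}
\hat\mu(\phi)-\mu(\phi)\prec\sqrt{\mu(\phi^2)/k}+\|\phi\|_\infty/k,
\end{equation}
simultaneously for any polynomial number of functions $\phi$ that depend only on earlier batches.

The first batch defines the rank scores
$$G_i^0(t)=-\log\Bigl(\hat\mu\{x_i>t\}+\frac1k\Bigr).$$
For a later observation, $G^0(X)$ is computed from the ranks of its components among the first batch, without knowledge of $g$. Put
$$\omega(t)=\sqrt{t/k}+b.$$
Call a tuple $f$ \emph{regular} on $[-L,L]$ if $\|f\|_L\prec\omega(1)$ and $f_i(t)-f_i(t')\prec\omega(|t-t'|)$ there. Then $G^0-\id$ is regular on every fixed interval. This follows from \eqref{eq:A1}, from \eqref{eq:bern} applied to intervals between the $1/n$-quantiles of $X_i$, and from monotonicity.

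\begin{definition}\label{def:accurate}
A pair $(G,\Kh)$, consisting of a tuple $G$ and a set $\Kh\in\KK(2M)$, is \emph{$r$-accurate on $[-L,L]$} if there is an affine $A$ with $\|A-\id\|_1\prec\omega(1)$ for which the following holds. If $K^*\subset H$ and $f$ are defined by
$$K^*+\R\bone=A(K+\R\bone),\qquad f=G\circ A^{-1}-\id,$$
then $f$ is regular on $[-L,L]$, $\|f\|_L\leq r$, and $\|d_{\Kh}-d_{K^*}\|_\infty\leq r$.
\end{definition}

The map $A$ is not known to the statistician. The set $K^*$ has the same shape as $K$, and it belongs to $\KK(2M)$ for large $n$. Every $G$ constructed below is a known function of $G^0$ and differs from it by $o(1)$ on the whole line. As $G^0$ is monotone, an observation with $G(X)\in[-L+1,L-1]^N$ has $A(X)\in[-L,L]^N$.

The starting point is a version of the grid based estimator of \cite{LR}.

\begin{lemma}\label{lem:pilot}
Let $\delta=k^{-\gamma/(4N)}$. From one further batch one can compute $\Kh$ such that $(G^0,\Kh)$ is $C\delta$-accurate on every fixed interval.
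\end{lemma}

\begin{proof}
Cover $\{y\in H:|y|\leq3M/2\}$ by grid cells $Q$ of side $\delta$. Accept a cell if
$$\hat\mu\{G^0(x)\in Q+[0,1]\bone\}\geq\delta^{N-1+a}/(4M).$$
The ratio $\omega(1)/\delta$ is polynomially small and $k\delta^N$ is polynomially large. By \eqref{eq:mu} and \eqref{eq:bern}, a cell farther than $2\delta$ from $\partial K$ is therefore accepted exactly when it lies in $K$. Select $\Kh\in\KK(M)$ that has the same property with $3\delta$ in place of $2\delta$.

Suppose a point $z$ of one of the two boundaries is farther than $C\delta$ from the other, with $C$ large. Then the cells containing $z\pm(C\delta/2)\nu(z)$ are far from both boundaries. They are on opposite sides of the first boundary and on the same side of the second, which is impossible. So the boundaries are within $C\delta$ of each other, and the sets agree away from them. Take $A=\id$.
\end{proof}

\subsection{Measuring the displacement of the boundary}

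Throughout this subsection $(G,\Kh)$ is $r$-accurate on $[-L,L]$, where $L\geq2M+4$ and $r$ is deterministic with
\begin{equation}\label{eq:range}
\max\{k^{-\gamma_2},b\}\leq r\leq k^{-c}.
\end{equation}
In particular $\omega(1)\leq2r^{3/4}$. The normal $\nu$ and the coordinates $x=z+t\nu(z)+s\bone$ refer to $\Kh$. By \eqref{eq:mu}, the image of $\mu$ under $A$ has near $\partial K^*$ the density
\begin{equation}\label{eq:mustar}
\bigl(1+O(r^{1/2})\bigr)e^{-s}h(y)(-d_{K^*}(y))_+^a+O\bigl(b(b+|d_{K^*}(y)|)^{a-1}\bigr),
\end{equation}
where $h$ now denotes the smooth extension from Definition \ref{def:model}.

A function of size $O(r)$ with Lipschitz gradient has gradient $O(r^{1/2})$. Thus, for any $K'\in\KK(2M)$ with $\|d_{K'}-d_{\Kh}\|_\infty\leq Cr$, any $z\in\partial\Kh$ and $|t|\leq Cr$,
\begin{equation}\label{eq:geom}
\nabla d_{K'}(z)=\nu(z)+O(r^{1/2}),\qquad d_{K'}(z+t\nu(z))=d_{K'}(z)+t+O(r^{3/2}).
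\end{equation}
Fix a smooth even probability density $\chi$ supported in $[-1,1]$, and let $\chi_v(t)=\chi(t/v)/v$.

\begin{lemma}\label{lem:density}
From one further batch one can compute $\hat h$ with $\hat h-h\prec r^{1/4}$ uniformly on $\partial\Kh$.
\end{lemma}

\begin{proof}
Since $h$ is Lipschitz, it is enough to consider $z$ in a $1/k$-net of $\partial\Kh$. Let $\phi_z$ be a Lipschitz function on $H$, supported in the ball of radius $1/2$ about $-\nu(z)$, with $\int\phi_zq=q(0)$ for all polynomials $q$ of degree less than $\beta$. Rotations of a single function will do. Put $\varpi=r^{1/(4(\beta-1))}\geq r^{1/4}$ and $\hat h(z)=\hat\mu(\psi_z\circ G)$, where
$$\psi_z(x)=e^s\chi(s)\,|d_{\Kh}(y)|^{-a}\,\varpi^{1-N}\phi_z\bigl((y-z)/\varpi\bigr).$$
The support of $\psi_z$ lies inside the cylinder over $K^*$ at a depth of order $\varpi$. Replacing $G$ by $A$ and $\Kh$ by $K^*$ changes the mean by $O(r/\varpi)$. By \eqref{eq:mustar} and Taylor's formula, the mean is then $h(z)+O(\varpi^{\beta-1}+r^{1/2}+b/\varpi)$. All these errors are $O(r^{1/4})$. Finally, $r\geq k^{-\gamma_0}$ and $\varpi\geq r^{1/(2\beta)}$ give
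$$k\varpi^{N-1+a}\geq r^{-1-a-(N-2)/\beta+(N-1+a)/(2\beta)}\geq r^{-1},$$
so the random error in \eqref{eq:bern} is $\prec r^{1/2}$.
\end{proof}

The edge of the cloud of scores is displaced from the boundary of the cylinder over $\Kh$ by approximately
\begin{equation}\label{eq:Delta}
\Delta_{f,K^*}(z,s)=\sum_{i=1}^N\nu_i(z)f_i(z_i+s)-d_{K^*}(z).
\end{equation}
We need a statistic whose mean is linear in this displacement. Let $\Theta$ be smooth, zero on $(-\infty,-2]$ and equal to the identity on $[-1,1]$. The convolution of $t_+^{-a}$ and $t_+^a$ is a positive multiple of $t_+$, and $\Theta''*t_+=\Theta$. So a multiple of $\Theta''*t_+^{-a}$, cut off smoothly between $1$ and $2$, is a Lipschitz function $\vartheta$ supported in $[-2,2]$ with
\begin{equation}\label{eq:abel}
\int\vartheta(t)(e-t)_+^a\,dt=e,\qquad|e|\leq1.
\end{equation}

Call $\psi\colon\partial\Kh\times\R\to\R$ a \emph{weight of width $v$ and area $V$} if $|\psi|\leq C/V$, its Lipschitz constant is at most $C/(vV)$, the $v$-neighborhood of its support has measure at most $CV$, and it vanishes for $|s|>L-2M-2$. With $R=2Nr$ and a new batch, define $\widehat T(\psi)=\hat\mu(\tilde\psi\circ G)$, where
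$$\tilde\psi\bigl(z+t\nu(z)+s\bone\bigr)=R^{-a}\,\vartheta(t/R)\,\psi(z,s)\,e^s/\hat h(z)$$
for $|t|\le2R$, and $\tilde\psi=0$ elsewhere.

\begin{lemma}\label{lem:linear}
Simultaneously for any polynomial number of weights with $v\geq r^{3/4}$, $V\leq1$ and $kr^{1+a}V\geq1$,
\begin{equation}\label{eq:linear}
\widehat T(\psi)-\iint\psi\,\Delta_{f,K^*}\,dz\,ds\ \prec\ \sqrt{\frac{r^{1-a}}{kV}}+r^{5/4}+b.
\end{equation}
\end{lemma}

\begin{proof}
Work in the coordinates $x=A(X)=z+t\nu(z)+s\bone$, in which the score is $x+f(x)$. Only points with $|t|\leq Cr$ contribute. The coordinates $(\hat z,\hat t,\hat s)$ of the score satisfy $|\hat z-z|+|\hat s-s|\leq Cr$. By Taylor's formula and the regularity of $f$,
$$\hat t-t-\nu(z)\cdot f(z+s\bone)\prec\omega(r)+r^2.$$
Also $d_{K^*}(x)=d_{K^*}(z)+t+O(r^{3/2})$ by \eqref{eq:geom}. If we drop these errors, together with those in \eqref{eq:mustar}, in the Jacobian and in $\hat h$, then the mean of $\widehat T(\psi)$ becomes
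$$\iint\psi(z,s)\left[R^{-a}\int\vartheta\Bigl(\frac{t+\nu(z)\cdot f(z+s\bone)}{R}\Bigr)\bigl(-d_{K^*}(z)-t\bigr)_+^a\,dt\right]dz\,ds.$$
Since $|\Delta_{f,K^*}|\leq R$, the bracket equals $\Delta_{f,K^*}(z,s)$ by \eqref{eq:abel}.

We account for what was dropped. With absolute values inside the integral, the bracket is $O(r)$. Hence the multiplicative errors, of which the largest comes from $\hat h$, cost $\prec r^{5/4}$. Moving the argument of $\psi$ costs $O(r\cdot r/v)=O(r^{5/4})$. The error in $\hat t$ costs $\prec\omega(r)+r^2$, because $\vartheta$ is Lipschitz. The error in $d_{K^*}$ costs $O(r^{3/2})$, as one sees by enclosing the perturbed power between two shifts of the monotone function $t_+^a$. The remainder in \eqref{eq:mustar} costs at most
$$CR^{-a}\int_{|t|\leq Cr}b(b+|t|)^{a-1}dt\prec b.$$
Each of these terms is covered by the right side of \eqref{eq:linear}.

The function $\tilde\psi\circ G$ is bounded by $C/(r^aV)$ and vanishes outside a set of $\mu$-mass $Cr^{1+a}V$. So \eqref{eq:bern} and $kr^{1+a}V\geq1$ bound the random error by the first term in \eqref{eq:linear}.
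\end{proof}

\subsection{Recalibration and rates of convergence}

\begin{proposition}\label{prop:step}
For every $L$ there is $L''$ with the following property. Suppose $(G,\Kh)$ is $r$-accurate on $[-L'',L'']$ and \eqref{eq:range} holds. Put
$$r_1=r^{(1-a)/4}k^{-1/2},\qquad r_2=(r^{1-a}/k)^\theta+r^{5/4}+b.$$
From two further batches one can compute a pair $(G',K')$ that is $r'$-accurate on $[-L,L]$ with $r'\prec r_1+r_2$. Moreover, if $K^{**}$ is the copy of $K$ attached to the new pair by Definition \ref{def:accurate}, then
\begin{equation}\label{eq:better}
\|d_{K'}-d_{K^{**}}\|_\infty\prec r_2.
\end{equation}
\end{proposition}

\begin{proof}
Apply Proposition \ref{prop:rigid} to $\Kh$ with $L+2M+3$ in place of $L$. We may assume that the resulting $L'$ exceeds $L+2M+3$, and we take $L''=L'+4M+4$.

\emph{The weights.} Put $w=r^{(1-a)/2}$. The first family consists of
$$B_{i,\varsigma}(z)\,\chi_v(z_i+s-t),\qquad v\in\{w,1\},$$
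for $t$ in a $1/k$-net of $[-L',L']$. These weights have width and area $v$. Lemma \ref{lem:linear} applies because $r\geq k^{-2/(3+a)}$.

For the second family put
$$\ell=\max\bigl\{(r^{1-a}/k)^{\theta/\beta},\ r^{3/4}\bigr\}.$$
Near each point $z^\circ$ of a $1/k$-net of $\partial\Kh$, write the boundary as a graph over its tangent space. Lift a compactly supported Lipschitz kernel of bandwidth $\ell$ that reproduces polynomials of degree less than $\beta$, and multiply it by the Jacobian $\nu(z)\cdot\nu(z^\circ)$. The resulting function $\kappa_{z^\circ}$ satisfies
\begin{equation}\label{eq:kernel}
\int_{\partial\Kh}\kappa_{z^\circ}U\,dz=U(z^\circ)+O(\ell^\beta)
\end{equation}
whenever $U$ has bounded $C^\beta$ norm. The weights $\kappa_{z^\circ}(z)\chi(s)$ have width $\ell$ and area $V=\ell^{N-2}$. For them
$$\sqrt{r^{1-a}/(kV)}\leq(r^{1-a}/k)^\theta\leq r,$$
the last inequality being equivalent to $r\geq k^{-\gamma_0}$. So Lemma \ref{lem:linear} applies again. Note that $\ell^\beta\leq r_2$.

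\emph{The fit.} Select a tuple $f'$, regular on $[-L'',L'']$, zero elsewhere and bounded by $2r$, and a set $K'\in\KK(2M)$ with $\|d_{K'}-d_{\Kh}\|_\infty\leq2r$. Require that \eqref{eq:linear} holds for both families with $\Delta_{f',K'}$ in place of $\Delta_{f,K^*}$. With suitably enlarged logarithmic factors, the net points nearest to $(f,K^*)$ qualify. Put
$$G'=G-f'\circ G,\qquad F=f-f'.$$
Every weight integrates $\Delta_{f,K^*}-\Delta_{f',K'}$ to a number bounded as in \eqref{eq:linear}.

\emph{The marginals.} For the first family this number equals $S_{i,\varsigma}(\chi_v*F)(t)$ plus a quantity that does not depend on $t$. Its Lipschitz constant in $t$ is $\prec\omega(1)/v\le2$, so the bound extends from the net to all $|t|\le L'$. Proposition \ref{prop:rigid} gives affine tuples $A^1$ and $A^w$ such that, on $[-L-2M-3,L+2M+3]$,
\begin{equation}\label{eq:twoscales}
\chi*F-A^1\prec r_2,\qquad\chi_w*F-A^w\prec r_1+r_2.
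\end{equation}
The coefficients of $A^1$ are $O(r)$, and they are also $\prec\omega(1)$. By regularity, $F-\chi_w*F\prec\omega(w)=r_1+b$. So $F-A^w\prec r_1+r_2$. Convolution with $\chi$ preserves affine tuples, and therefore
$$\|F-A^1\|_{L+1}\prec r_1+r_2.$$
Let $A'=(\id+A^1)\circ A$. The residual $G'\circ(A')^{-1}-\id$, composed with $\id+A^1$, equals
$$f-f'\circ(\id+f)-A^1.$$
It differs from $F-A^1$ by $\prec\omega(r)\leq r_2$. It is regular, because $\omega(t+\omega(t))\leq C\omega(t)$ and the slope of $A^1$ is $\prec\omega(1)$. Thus $G'$ has the required accuracy with respect to $A'$.

\emph{The set.} The cylinder over $K^{**}$ is the image under $\id+A^1$ of the cylinder over $K^*$. If $A^1(x)=\lambda x+v$, then $d_{K^{**}}(x)=(1+\lambda)d_{K^*}((x-v)/(1+\lambda))$. Since $|\lambda|+|v|=O(r)$, Taylor's formula and \eqref{eq:geom} give
$$d_{K^{**}}(z)=d_{K^*}(z)-\nu(z)\cdot A^1(z)+O(r^{3/2}),\qquad z\in\partial\Kh.$$
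The second family of weights yields
$$\int\kappa_{z^\circ}(z)\bigl[\nu(z)\cdot(\chi*F)(z)-d_{K^*}(z)+d_{K'}(z)\bigr]dz\prec r_2.$$
Only the smoothed error $\chi*F$ occurs here, so the sharper of the two bounds in \eqref{eq:twoscales} can be used. We get $\int\kappa_{z^\circ}(d_{K'}-d_{K^{**}})\,dz\prec r_2$. By \eqref{eq:kernel}, $d_{K'}-d_{K^{**}}\prec r_2$ on $\partial\Kh$. By \eqref{eq:geom} the same holds on the tube $\{|d_{\Kh}|\leq Cr\}$. This tube contains both boundaries, and the two sets agree outside it. This proves \eqref{eq:better}.
\end{proof}

\begin{theorem}\label{thm:upper}
For each $j\in\{0,1,2,3\}$ and $\epsilon>0$ there is an estimator whose loss in Problem $j$ is at most $k^{-\gamma_j+\epsilon}$ with probability $1-O(n^{-2})$, uniformly over $\PP$. Consequently
$$R_n^{(j)}\leq n^{-\rho\gamma_j/(\rho+\gamma_j)+o(1)}.$$
In Problems 1 and 3 the estimator depends only on the ranks. In Problem 2 it classifies a point using only the ranks of the sample and of that point.
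\end{theorem}

\begin{proof}
Let $j\geq1$. Start from Lemma \ref{lem:pilot} and apply Proposition \ref{prop:step} $J$ times. Choose the intervals backwards, so that the last one has $L=2M+3$. The accuracy after $i$ steps is $k^{-e_i}$ times a power of $\log n$, where $e_0=\gamma/(4N)$ and
$$e_{i+1}=\min\Bigl\{\frac12+\frac{1-a}{4}e_i,\ \ \theta\bigl(1+(1-a)e_i\bigr),\ \ \frac54e_i,\ \ \gamma\Bigr\}.$$
The first two entries are increasing contractions with fixed points $2/(3+a)$ and $\gamma_0$. So $e_i$ increases to $\min\{\gamma_2,\gamma\}$, and \eqref{eq:range} holds at every step. Let $(G,\Kh)$ be the final pair, and let $A$, with slope $\lambda$, and $K^*$ be attached to it.

In Problem 1 we have $D(\Kh,K)\prec k^{-e_J}+\omega(1)$, and $e_J\to\gamma_1$.

In Problem 2 let $\widehat C$ consist of the points whose score lies in $\Kh+\R\bone$. On the region that enters the loss,
$$d_{\Kh}(G(x))-\lambda d_K(x)=d_{\Kh}(G(x))-d_{K^*}(A(x))\prec k^{-e_J}.$$
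So the loss is $\prec k^{-e_J}$, and $e_J\to\gamma_2$.

In Problem 3 use \eqref{eq:better} at the last step. As $J\to\infty$, the exponent in that bound tends to
$$\min\bigl\{\theta(1+(1-a)\gamma_2),\ \tfrac54\gamma_2,\ \gamma_3\bigr\}.$$
This equals $\gamma_3$ by \eqref{eq:gamma3}. Indeed, either $\gamma_3=\gamma_2$, or $\gamma_2=2/(3+a)$ and $\gamma_3=\theta(5-a)/(3+a)\le\frac54\gamma_2$. In all three cases it remains to take $J$ large.

In Problem 0 take $G^0=G=A=\id$ and $f=f'=0$, and omit the first family of weights. The inequality $r\geq k^{-2/(3+a)}$ was needed only for that family and to control $A-\id$, so \eqref{eq:range} can be relaxed to $k^{-\gamma_0}\le r\le k^{-c}$. The first entry of the recursion disappears, and $e_J\to\gamma_0$.
\end{proof}

\begin{remark}\label{rem:margins}
With $\gamma=\gamma_2$, the proof also gives $\|G-A\|_L\le k^{-\gamma_2+\epsilon}$. So the $N$ logarithmic survival functions are recovered near level $u$ at this rate, up to $N$ additive constants and one common factor. If $\gamma_0>1/2$, this is faster than the rate of the empirical distribution function, although the $g_i$ are only assumed continuous and increasing.
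\end{remark}

\begin{remark}
In Problems 1 and 3 the parameter $\rho$, and hence $k$, need not be known. The models decrease as $\rho$ increases, so Lepski's method \cite{Le} applies. Compute the estimates for finitely many values $\rho_1<\rho_2<\cdots$. Return a set in $\KK(M)$ that is within the guaranteed error of the longest possible initial segment of these estimates. The true support qualifies for all $\rho_i\leq\rho$, so the result inherits the rate of the largest such $\rho_i$.
\end{remark}

\section{Optimality of the exponents}\label{sec:lower}

We use Le Cam's method of two hypotheses, which may be mixtures \cite[Chapter 2]{Ts}. Suppose two priors on $\PP$ give laws of the sample whose total variation distance tends to zero, and no estimate has loss below $c\delta$ under both. Then the minimax risk is at least $c\delta/4$ for large $n$. We write $\mathsf H$ for the Hellinger distance, and recall that $n\mathsf H^2(P,P')\to0$ makes the $n$-fold products merge in total variation. We shall often integrate the inequality
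\begin{equation}\label{eq:hell}
\bigl((t+e)_+^{a/2}-t_+^{a/2}\bigr)^2\leq C\delta^2(\delta+|t|)^{a-2},\qquad|e|\leq\delta.
\end{equation}
In this section $X$ is no longer recentered, and $M$ is larger than a constant depending on $N,\beta,a,\rho$. The symbol $\prec$ again hides powers of $\log n$.

\subsection{A ball with a dent}

Let $\Phi_0(y)=1-|y|^2$ and $K_0=\{\Phi_0\geq0\}$. Put $p_0=c_0(\Phi_0)_+^a$, where $c_0$ is chosen so that $\int e^{y_i}p_0\,dy=1$ for all $i$. Let $P_0$ be the probability law with density $e^{-s}p_0(y)$ on $\{s>s_0\}$. Jensen's inequality gives $s_0<0$, and $P_0$ satisfies Definition \ref{def:model}.

Fix $y^\circ\in\partial K_0$ with $y_1^\circ>0$. Let $\phi\colon H\to[0,1]$ be smooth and supported in the unit ball, with $\phi(0)=1$. For $\delta\leq b$ put
$$\ell=\delta^{1/\beta},\qquad\Phi_1(y)=\Phi_0(y)-\delta\phi\bigl((y-y^\circ)/\ell\bigr),\qquad K_1=\{\Phi_1\geq0\}.$$
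The functions $1,e^{y_1},\dots,e^{y_N}$ are linearly independent on $\{|y|\leq1/2\}$. So there is $\zeta=O(\delta\ell^{N-2})$, supported in that ball, such that $p_1=c_0(\Phi_1)_+^a+\zeta$ and $p_0$ give them the same integrals. Let $P_1$ have density $e^{-s}p_0(y)$ for $s_0<s\leq u$ and $e^{-s}p_1(y)$ for $s>u$.

The law $P_1$ satisfies Definition \ref{def:model} with support $K_1$. To see this, note that $\Phi_1$ is bounded in $C^\beta$ and its gradient is bounded away from zero near $\partial K_1$. By the inverse function theorem, the projection onto $\partial K_1$ is bounded in $C^{\beta-1}$ on a tube of fixed width. Hence so are $\nabla d_{K_1}$ and, by integration along normals, $-\Phi_1/d_{K_1}$, which is also bounded below. Next, $|p_1-p_0|\leq C\delta(\delta+|d_{K_1}|)^{a-1}$ and $\int|p_1-p_0|\leq C\delta$. As $\delta\leq e^{-\rho s}$ for $s\leq u$, conditions \eqref{eq:A1} and \eqref{eq:A2} follow.

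The dent has depth of order $\delta$. Outside a small cap the boundary of $K_1$ is the unit sphere, so a ball within Hausdorff distance $\eta$ of $K_1$ is within $C\eta$ of $K_0$. Thus $K_1$ is at distance at least $c\delta$ from every ball. In particular, no estimate has shape loss below $c\delta$ for both $K_0$ and $K_1$.

\begin{lemma}\label{lem:oracle}
If $\gamma_j=\gamma_0$, then $R_n^{(j)}\geq ck^{-\gamma_0}/\log n$.
\end{lemma}

\begin{proof}
Take $g_i=\exp$ and $\delta=k^{-\gamma_0}/\log n$. By \eqref{eq:hell}, $n\mathsf H^2(P_0,P_1)\leq Ck\ell^{N-2}\delta^{1+a}\to0$. The two hypotheses are separated by $c\delta$ in each of the four losses.
\end{proof}

\subsection{Position and size}

The next lemma shows that none of the $N$ parameters removed in Problem 3 can be estimated faster than $k^{-1/2}$.

\begin{lemma}\label{lem:gauge}
Let $\gamma=1/2$ in \eqref{eq:k} and $\delta=k^{-1/2}/\log n$. For any $\lambda\in\R$ and $v\in H$ there is a member of $\PP$ with support $(1+\delta\lambda)K_0+\delta v+O(\delta^2)$ whose samples merge in total variation with those of $\exp(X)$, $X\sim P_0$.
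\end{lemma}

\begin{proof}
By rotational symmetry there is $c_1>0$ with $\int e^{y_i}(v\cdot y)p_0\,dy=c_1v_i$ for all $v\in H$. Put $\tau(y)=1-\delta v\cdot y/c_1$. On $\{s>u\}$, multiply the density of $P_0$ by
$$\tau(y)\,(1+\delta\lambda)\,e^{-\delta\lambda(s-u)}.$$
This gives a probability law $P'$ with $n\mathsf H^2(P_0,P')\leq Ck\delta^2\to0$. Let $X'\sim P'$, let the observation be $\exp(X')$, and put $X=\Gamma(X')$, where
$$\Gamma_i(t)=t+\delta\lambda(t-u)_+-\log\int e^{(1+\delta\lambda)y_i}\tau(y)p_0(y)\,dy.$$
For $s>u+2$ the density of $X$ is exactly $e^{-s}$ times a function of $y$ that satisfies \eqref{eq:A3}. Expanding the logarithm shows that its support is the stated one. On the remaining region $\Gamma-\id=O(\delta)$ and the Jacobian is $1+O(\delta)$. Since $\delta\le b$, the vector $X$ satisfies \eqref{eq:A1} and \eqref{eq:A2}. Take $g=\exp\circ\,\Gamma^{-1}$.
\end{proof}

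\subsection{Hiding the dent behind one marginal}

Put
$$w=k^{-(1-a)/(3+a)},\qquad\sigma=k^{-2/(3+a)}(\log n)^{-4},$$
so that
\begin{equation}\label{eq:small}
k\sigma^2/w=(\log n)^{-8},\qquad kw\sigma^{1+a}=(\log n)^{-4(1+a)}.
\end{equation}
For integers $j$ with $u-2\leq jw\leq2\log n$, call $\{jw\leq x_1<(j+1)w\}$ the $j$th \emph{slab}. Let $\psi_j(t)=\min\{t/w-j,\,j+1-t/w\}_+$. Given numbers $\xi_j\in[-1,1]$, the map
$$\Psi_\xi(t)=t+\sigma\sum_j\xi_j\psi_j(t)$$
has slopes $1+O(\sigma/w)$ and fixes the endpoints of the slabs. We take $g_1=\exp\circ\,\Psi_\xi^{-1}$ and $g_i=\exp$ for $i>1$. An observation with logarithm $x$ in slab $j$ then corresponds to
\begin{equation}\label{eq:latent}
X=x+\sigma\xi_j\psi_j(x_1)\mathbf e_1.
\end{equation}
Under $P_0$, and conditionally on any value of $X_1$ in the slabs, the component $Y$ of $X$ in $H$ has density $e^{y_1}p_0(y)$. The expected number of observations is at most $Ckw$ in each slab and at most $Ck$ in their union.

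\begin{lemma}\label{lem:data}
If $\gamma_2=2/(3+a)$, then $R_n^{(2)}\geq c\sigma$.
\end{lemma}

\begin{proof}
Let $X\sim P_0$. Compare $\xi=0$ with the vector that equals $1$ for the slab containing $u+y_1^\circ$ and vanishes otherwise. By \eqref{eq:hell} and \eqref{eq:small},
$$n\mathsf H^2\leq Ckw(\sigma^2/w^2+\sigma^{1+a})\to0.$$
In the middle of that slab, with $y$ near $y^\circ$, there is a set of points $x$ of positive measure whose image \eqref{eq:latent} is at depth $c\sigma$ inside the cylinder under one hypothesis and at distance $c\sigma$ outside it under the other.
\end{proof}

For the shape we let the $\xi_j$ be independent and uniform on $[-1,1]$, and independent of the copies of $X$. Let $Q_0$ and $Q_1$ be the resulting laws of the sample when $X\sim P_0$ and $X\sim P_1$. Under $Q_0$ the $\xi_j$ remain independent given the data, and the posterior of $\xi_j$ depends only on the observations in slab $j$. Since $K_0$ is convex, the values of $\xi_j$ with positive likelihood form an interval $I_j\subset[-1,1]$. Put $\Lambda_j=\xi_j-\inf I_j$.

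\begin{lemma}\label{lem:posterior}
Under $Q_0$, outside an event of probability $O(n^{-5})$, the posterior density of $\xi_j$ is at most $C(\log n)/\Lambda_j$.
\end{lemma}

\begin{proof}
Condition on $\xi_j$. Call a point $x$ of the slab \emph{deep} if its image \eqref{eq:latent} has $\Phi_0>\sigma(\log n)^2$. Suppose the sample is generated with any parameter $\xi'\in[-1,1]$ in place of $\xi_j$. The expected number of its points that lie in the slab and are not deep is at most $Ckw(\sigma(\log n)^2)^{1+a}\leq C$. In particular, with the required probability the actual sample has $m\leq\log n$ such points.

Let $W(x)$ be the ratio of the densities of an observation at the parameters $\xi'$ and $\xi_j$. On the deep set,
$$|W-1|\leq C(\sigma/w+\sigma/\Phi_0)\leq C(\log n)^{-2},$$
and \eqref{eq:small} gives $n\ex[(W-1)^2;\text{deep}]\leq C(\log n)^{-4}$. The probability of the slab does not depend on the parameter, so the previous paragraph gives $|n\ex[W-1;\text{deep}]|\leq C$. By Bernstein's inequality, the sum of $\log W$ over the deep observations is bounded by $C$ in absolute value, except with probability $e^{-c(\log n)^2}$. A grid of mesh $1/n$ makes this uniform in $\xi'$.

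For the other $m$ observations, the Jacobians and the factors $e^{-s}$ together vary by a bounded factor. So the posterior density is within constant factors of a density proportional to
$$\prod\Phi_0\bigl(x+\sigma\xi'\psi_j(x_1)\mathbf e_1\bigr)^a,\qquad\xi'\in I_j,$$
where the product is over these $m$ observations and $\Phi_0$ is applied to the component in $H$. If $am=0$, the product is constant. Otherwise its power $1/(am)$ is a geometric mean of positive concave functions, and is therefore concave. In both cases the maximum of the product is at most $1+am$ times its average over $I_j$. Finally, $I_j$ has length at least $\Lambda_j$.
\end{proof}

\begin{proposition}\label{prop:hide}
Suppose $1/k\le\delta\leq\min\{b,\sigma\}$ and put $\eta=k\ell^{N-2}\delta^2\sigma^{a-1}$. There is a constant $C_1$ such that $\eta(\log n)^{C_1}\to0$ implies that the total variation distance between $Q_0$ and $Q_1$ tends to zero.
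\end{proposition}

\begin{proof}
\emph{Step 1: the dent as a conditioning.} Define
$$q(x)=1-\bigl(\Phi_1(y)/\Phi_0(y)\bigr)_+^a\qquad\text{if }s>u\text{ and }0<\Phi_0(y)\leq\sigma,$$
and $q(x)=0$ otherwise. Let $P'$ be proportional to $(1-q)P_0$. Before normalization it differs from $P_1$ only where $s>u$ and $\Phi_0>\sigma$. So \eqref{eq:hell} gives $n\mathsf H^2(P',P_1)\leq C\eta\to0$. We may therefore replace $Q_1$ by the mixture $Q'$ built from $P'$.

Under $Q_0$, mark each observation independently with probability $q(X)$. Then $Q'$ is the law of the data given that there are no marks, and
\begin{equation}\label{eq:ratio}
\frac{dQ'}{dQ_0}=\frac{\prob(\text{no marks}\mid\text{data})}{\prob(\text{no marks})}.
\end{equation}
It suffices to show that this ratio tends to $1$ in $Q_0$-probability.

We have $q\leq\min\{1,\delta/\Phi_0\}$, and $q$ vanishes unless $|y-y^\circ|\leq\ell$. Thus, for $X_1$ in the slabs,
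\begin{equation}\label{eq:markprob}
\ex[q(X)\mid X_1]\prec\ell^{N-2}\delta\sigma^a.
\end{equation}
Outside the slabs, $q>0$ forces $X_1>2\log n$. The expected number of such observations is $O(1/n)$, so they do not affect the limit of \eqref{eq:ratio}.

\emph{Step 2: the posterior is unsure about every mark.} Let $N_j$ be the number of marks in slab $j$, and let $z_j=\ex[N_j\mid\text{data}]$. We claim that
\begin{equation}\label{eq:second}
\sum_j\ex z_j^2\prec\eta+n^{-1}.
\end{equation}
Write $X^1,\dots,X^n$ for the copies of $X$. Then
$$\ex z_j^2=\ex[N_jz_j]=\ex\sum_{l,l'}q(X^l)\,\ex[q(X^{l'})\mid\text{data}],$$
where the sum is over the observations in slab $j$. Let
$$U=\{|y-y^\circ|\leq C\ell,\ \Phi_0(y)\leq C\sigma\}.$$
Changing $\xi_j$ moves \eqref{eq:latent} by at most $\sigma$, and $\sigma\le k^{-1/2}\le\ell$. So a term vanishes unless $X^l$ and $X^{l'}$ both lie in $U$.

Near $y^\circ$ we have $\partial\Phi_0/\partial x_1\leq-c$. Hence the integral of $q$ along the segment \eqref{eq:latent}, with respect to $\xi_j\in[-1,1]$, is $\prec\min\{1,\delta/(\sigma\psi_j(x_1))\}$. The values $\psi_j(x_1)$ and $\psi_j(X_1)$ differ by at most a factor of $2$. On the event of Lemma \ref{lem:posterior} we obtain
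$$\ex[q(X^{l'})\mid\text{data}]\prec\min\Bigl\{1,\frac{t(X^{l'})}{\Lambda_j}\Bigr\},\qquad t(X)=\min\Bigl\{1,\frac{\delta}{\sigma\psi_j(X_1)}\Bigr\}.$$

Lowering $\xi_j$ moves the points of $U$ into the cylinder, so these points do not restrict the lower end of $I_j$. The event $\Lambda_j<v$ therefore requires either $\xi_j<-1+v$ or an observation in the slab, other than $X^l$ and $X^{l'}$, with $\Phi_0\leq C\sigma v$. Conditionally on $X^l,X^{l'}\in U$, its probability is at most
$$v/2+Ckw(\sigma v)^{1+a}\leq Cv,\qquad0<v\le1.$$
Since $t\geq1/n$, the conditional mean of $\min\{1,t(X^{l'})/\Lambda_j\}$ is at most $Ct(X^{l'})\log n$.

The average of $t$ over the width of a slab is $\prec\delta/\sigma$. Let $n_j\leq Ckw$ be the expected number of observations in slab $j$. By \eqref{eq:markprob}, the terms with $l=l'$ contribute $\prec n_j\ell^{N-2}\delta\sigma^a\cdot\delta/\sigma$. The terms with $l\neq l'$ obey the same bound multiplied by $n_j\sigma^{1+a}\leq C$. The exceptional event contributes $O(n^{-3})$. Summing over $j$ and using $\sum n_j\leq Ck$ proves \eqref{eq:second}.

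\emph{Step 3: the likelihood ratio.} Choose $C_1$ so large that $\sum_j\ex z_j^2\to0$. Given the slab to which each observation belongs, the $z_j$ are independent, and the conditional mean of their sum is a sum of $n$ independent terms. By \eqref{eq:markprob},
$$\operatorname{Var}\Bigl(\sum_jz_j\Bigr)\prec\sum_j\ex z_j^2+k\delta^2.$$
As $\delta\le\sigma$ and $2/(3+a)>1/2$, the term $k\delta^2$ is polynomially small. Increasing $C_1$ if necessary, we find that $\sum_jz_j=\bar m+o_P(1)$, where $\bar m=n\ex q(X)$.

Let $\pi_j=\prob(N_j\geq1\mid\text{data})\leq z_j$. Then
$$\sum_j\ex(z_j-\pi_j)\leq\sum_j\ex N_j(N_j-1)\leq\sum_j(\ex z_j)^2\to0.$$
With probability tending to one, the numerator of \eqref{eq:ratio} is $\prod_j(1-\pi_j)$. Since $\sum\pi_j^2=o_P(1)$, this product equals $e^{-\bar m+o_P(1)}$. The denominator is $(1-\bar m/n)^n=e^{-\bar m+o(1)}$, because $\bar m^2/n\prec k\delta^2$. The ratio tends to $1$ in probability.
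\end{proof}

\begin{theorem}\label{thm:lower}
Let $N\geq3$, $\beta\geq2$, $0\le a<1$ and $\rho>0$, and let $M$ be sufficiently large. Then for $j=0,1,2,3$,
$$\lim_{n\to\infty}\frac{\log R_n^{(j)}}{\log n}=-\frac{\rho\gamma_j}{\rho+\gamma_j}.$$
\end{theorem}

\begin{proof}
In view of Theorem \ref{thm:upper}, we must show that $R_n^{(j)}\geq k^{-\gamma_j-o(1)}$. If $\gamma_j=\gamma_0$, this is Lemma \ref{lem:oracle}. Suppose $\gamma_j<\gamma_0$. For $j=1$ use Lemma \ref{lem:gauge} with $\lambda=1$ and $v=0$. For $j=2$ use Lemma \ref{lem:data}.

For $j=3$ we have $\gamma_3=\theta(5-a)/(3+a)>2/(3+a)$. Take $\delta=k^{-\gamma_3}(\log n)^{-C}$, which lies in the range of Proposition \ref{prop:hide}. Then
$$\eta=\delta^{1/\theta}\,k^{(5-a)/(3+a)}(\log n)^{4(1-a)}=(\log n)^{4(1-a)-C/\theta}.$$
For large $C$ the mixtures $Q_0$ and $Q_1$ merge. Their supports $K_0$ and $K_1$ are separated by $c\delta$ in shape.
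\end{proof}

\section{Examples and discussion}\label{sec:examples}

\subsection{Models with noise and hidden components}

Let $W$ be unit Pareto, and let $Y$ be independent of $W$ with density proportional to $h(-d_K)_+^a$, for $K$ and $h$ as smooth as in Definition \ref{def:model}. After its components are rescaled, $We^Y$ belongs to $\PP$ for every $\rho$ and a suitable $M$.

If independent bounded nonnegative noise is added, the vector still belongs to $\PP$ with $\rho=1$. Indeed, given the noise, the logarithm is moved by $O(e^{-s})$ with Jacobian $1+O(e^{-s})$. One may also mix in a lighter tailed component, as in models with hidden regular variation. It suffices that on the logarithmic scale its density is $O(e^{-(1+\rho)s})$ for bounded $y$ and its marginal tails are $O(e^{-(1+\rho)t})$.

\subsection{Bounds for ratios of large losses}

In \cite{LR} a support estimate is used to bound one large loss in terms of another. Let $w_{ij}$ be the length of the range of $y_i-y_j$ over $K$. It measures how loosely the standardized loss $i$ determines loss $j$. By Lemma \ref{lem:gauge}, $w_{ij}$ cannot be estimated faster than $k^{-1/2}$. The quotients $w_{ij}/w_{il}$ depend only on the shape, so they can be estimated with exponent $\gamma_3$. The region of possible extreme losses in the original units can be estimated with exponent $\gamma_2$. For $N=3$, $a=0$ and $\beta=3$, the exponents $\gamma_1,\gamma_2,\gamma_3$ are $1/2$, $2/3$ and $5/7$, while known marginals give $3/4$.

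\subsection{Final thoughts}

For a smooth support with a steep edge, the rank transform is best regarded as a first approximation to the standardization. The dependence structure then corrects it in all but finitely many directions. What remains lost is not caused by exotic tails, since every marginal used in Section \ref{sec:lower} is exactly Pareto beyond some level.

The results identify exponents, and we have not determined the logarithmic factors. The estimators use $\beta$, $a$ and $M$, and they involve a search over a net, so a practical implementation needs further work. Supports that touch the faces of the simplex or have corners are not covered, nor is the case $N=2$, where rigidity fails.

\end{document}
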